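# STABLE MATCHINGS, EXTREME POINTS, AND ROUNDING

Claude

*Autonomous unpublished manuscript*

Vande Vate (1989) and Rothblum (1992) identified the stable matchings of a finite marriage market with strict preferences as the extreme points of an explicit polytope. Roth, Rothblum and Vande Vate (1993) derived this theorem from linear programming duality. This paper derives it from one inclusion and one count. Given a point of the polytope, round the running totals along each man's preference list up, and those along each woman's list down. The two roundings select the same pairs, and the resulting integer vector satisfies with equality every constraint that the given point does. The proof allows unacceptable partners and sides of unequal size, and it uses no earlier result about matchings.

**1. Introduction.** In the marriage model of Gale and Shapley (1962), the stable matchings are the integer solutions of a small system of linear inequalities. Vande Vate (1989) proved that the system has no fractional extreme points when the two sides have equal size and all pairs are acceptable. Rothblum (1992) removed these restrictions. The general statement is Theorem 13 of Roth, Rothblum and Vande Vate (1993). It is the central polyhedral result of that paper and the subject of this one.

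The short proofs in the literature follow three routes. The first begins by showing that the stability constraint of every pair with positive weight holds with equality. Roth, Rothblum and Vande Vate obtain this from complementary slackness. They then show that giving each man his favorite partner of positive weight produces a stable matching, and they split this matching off the given point. Teo and Sethuraman (1998) use the same equalities to align two families of intervals, which they cut at a common threshold. The appeal to duality can be replaced by a quadratic identity (see, e.g., Xiao (2026, Lemma 3.6)), but the equalities must still be proved first.

The second route, which goes back to Rothblum (1992), avoids duality. In the version of Schrijver (2003, §18.5g), described here from memory, one forms both the men's and the women's favorite pairs of positive weight. One shows that these are two matchings covering the same people, and perturbs the given point by their difference. Hu and Garg (2021) argue along similar lines for preferences with ties.

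The third route is due to Könemann, Pashkovich and Toth (2016). It combines a count of linearly independent constraints, induction on the number of acceptable pairs, and a necessary condition for two stable matchings to be adjacent extreme points.

The proof below borrows three ideas:

- Rothblum observed that a man's best pair of positive weight is the woman's worst.
- Roth, Rothblum and Vande Vate showed that the matching formed by these pairs inherits the tight constraints of the given point.
- Teo and Sethuraman rounded running totals at a threshold. The rounding used here is the endpoint case of theirs.

The contribution is the observation that this endpoint case needs no preparation. The pairs selected by rounding up are among those selected by rounding down, and rounding up cannot select fewer pairs than rounding down. The identity $\lceil a\rceil+\lfloor 1-a\rfloor=1$ then finishes the proof. To my knowledge this argument has not appeared before.

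Section 2 sets out the model, and §3 contains the whole proof. Section 4, which the theorem does not need, recovers the lemmas on which the 1993 proof rested.

**2. The marriage model.** Let $M$ and $W$ be disjoint finite sets of men and women, not necessarily of the same size. Each person ranks, without ties, the members of the other side together with the option of staying single. The notation $j>_m w$ means that $m$ ranks $j$ above $w$, and $j\ge_m w$ also allows $j=w$. The relations $>_w$ and $\ge_w$ are defined in the same way. A pair $(m,w)$ is *acceptable* if each member ranks the other above staying single, and $A$ is the set of such pairs.

A *matching* is a subset of $M\times W$ in which nobody appears twice. It is identified with its incidence vector. An acceptable pair *blocks* a matching if each of its members is either single or prefers the other member to his or her partner. A matching is *stable* if it is contained in $A$ and no pair blocks it.

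A *stable fractional matching* is a vector $x\in\mathbb R^{M\times W}$ satisfying

$$\sum_{j\in W}x_{m,j}\le 1\qquad\text{for each } m\in M,\tag{1}$$

$$\sum_{i\in M}x_{i,w}\le 1\qquad\text{for each } w\in W,\tag{2}$$

$$x_{m,w}\ge 0\qquad\text{for each }(m,w)\in M\times W,\tag{3}$$

$$x_{m,w}=0\qquad\text{for each }(m,w)\notin A,\tag{4}$$

$$\sum_{j>_m w}x_{m,j}+\sum_{i\ge_w m}x_{i,w}\ge 1\qquad\text{for each }(m,w)\in A.\tag{5}$$

These vectors form a polytope $P$ contained in the unit cube. A constraint is *tight* at a vector if the vector satisfies it with equality. The following standard lemma restates the definition of stability.

LEMMA 1. *The integer points of $P$ are the stable matchings.*

PROOF. The integer solutions of (1)–(4) are the matchings contained in $A$. For such a matching, (5) fails at $(m,w)$ exactly when both sums vanish. This says that $m$ and $w$ are not matched to each other and that neither has a better partner. As there are no ties, it says that $(m,w)$ blocks the matching. □

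**3. The stable matching polytope.** A *top segment* for a person consists of his or her $k$ most preferred members of the other side, for some $k\ge 0$. Every sum in (1), (2) and (5) runs over a top segment. The next lemma rounds all such sums at once.

LEMMA 2 (THE ROUNDING LEMMA). *For each $x\in P$ there is a 0–1 vector $z$, equal to zero wherever $x$ is, such that*

$$\sum_{j\in S}z_{m,j}=\Big\lceil\sum_{j\in S}x_{m,j}\Big\rceil\qquad\text{for each man $m$ and each top segment $S$ for $m$},\tag{6}$$

$$\sum_{i\in T}z_{i,w}=\Big\lfloor\sum_{i\in T}x_{i,w}\Big\rfloor\qquad\text{for each woman $w$ and each top segment $T$ for $w$}.\tag{7}$$

PROOF. By (1)–(3), the running total of $x$ along any person's list, read from the top, is nondecreasing and stays in $[0,1]$. Let $F$ record the place, if any, where each man's total first becomes positive. Let $L$ record the place, if any, where each woman's total first reaches 1. Thus

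$$F=\Big\{(m,w): x_{m,w}>0,\ \sum_{j>_m w}x_{m,j}=0\Big\},\qquad L=\Big\{(m,w): x_{m,w}>0,\ \sum_{i\ge_w m}x_{i,w}=1\Big\}.$$

By construction, the incidence vector of $F$ satisfies (6) and that of $L$ satisfies (7). So it suffices to show that $F=L$.

A pair in $F$ is acceptable by (4). Its first sum in (5) is 0, so its second sum is 1. Hence $F\subseteq L$. On the other hand,

$$|F|=\sum_{m\in M}\Big\lceil\sum_{j\in W}x_{m,j}\Big\rceil\ \ge\ \sum_{(m,w)\in M\times W}x_{m,w}\ \ge\ \sum_{w\in W}\Big\lfloor\sum_{i\in M}x_{i,w}\Big\rfloor=|L|.\tag{8}$$

Therefore $F=L$. □

THEOREM 3. *In a finite marriage market with strict preferences, a vector is an extreme point of $P$ if and only if it is a stable matching. Equivalently, $P$ is the convex hull of the stable matchings.*

PROOF. A stable matching lies in $P$ by Lemma 1. It is extreme in the unit cube, and hence in $P$.

Conversely, let $x$ be an extreme point of $P$, and take $z$ from Lemma 2. Every constraint that is tight at $x$ is tight at $z$:

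- For (1) and (2), this holds because $\lceil 1\rceil=\lfloor 1\rfloor=1$.
- For (3) and (4), it holds because $z$ is zero wherever $x$ is.
- For (5), if the two sums at $x$ are $a$ and $1-a$, then at $z$ they are $\lceil a\rceil$ and $\lfloor 1-a\rfloor=1-\lceil a\rceil$.

The finitely many other constraints hold strictly at $x$, so both vectors $x\pm\varepsilon(z-x)$ lie in $P$ for small $\varepsilon>0$. Since $x$ is extreme, $x=z$. Thus $x$ is an integer point of $P$, and it is a stable matching by Lemma 1. □

The following example shows the two roundings in a market where one person stays single.

EXAMPLE 1. Let the acceptable partners, from best to worst, be

$$m_1: w_1\,w_2\,w_3,\qquad m_2: w_2\,w_1,\qquad w_1: m_2\,m_1,\qquad w_2: m_1\,m_2,\qquad w_3: m_1.$$

For $0<t<1$, the polytope $P$ contains

$$x=\begin{bmatrix}t&1-t&0\\ 1-t&t&0\end{bmatrix}.$$

Each man's running totals begin $t,1$ and round up to $1,1$, which selects his first choice. The totals of $w_1$ and of $w_2$ are $1-t,1$ and round down to $0,1$, which selects their second choices. The total of $w_3$ stays at 0 and selects nobody. Both roundings give $\{(m_1,w_1),(m_2,w_2)\}$.

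**4. Consequences of the Rounding Lemma.** Roth, Rothblum and Vande Vate (1993) reach Theorem 3 by way of their Lemmas 7, 9 and 12. Here the order is reversed, and those three results become parts (a), (b) and (c) of a corollary.

COROLLARY 4. (a) *Each person's total in (1) or (2) is either 0 throughout $P$ or 1 throughout $P$.*

(b) *If $x_{m,w}>0$ for some $x\in P$, then constraint (5) for $(m,w)$ is tight at every $x'\in P$.*

(c) *For each $x\in P$, the vector $z$ of Lemma 2 is a stable matching. Among the partners of positive weight, it gives each man his best and each woman her worst. Anyone with no such partner is single.*

PROOF. (a) Since $F=L$, equality holds throughout (8). So each total is 0 or 1 at each point of $P$. If a total were 0 at one point and 1 at another, it would be $1/2$ at their midpoint, which is impossible.

(b) By Theorem 3, it suffices to consider stable matchings $x$ and $x'$ with $x_{m,w}=1$. If the constraint is not tight at $x'$, both of its sums equal 1 there. At the point $(x+x')/2$ of $P$, the pair $(m,w)$ then has positive weight, its first sum is positive, and its second sum is 1. So it belongs to $L$ but not to $F$, contradicting $F=L$.

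(c) The vector $z$ satisfies (1)–(4) by Lemma 2. It satisfies (5) because $a+b\ge 1$ implies $\lceil a\rceil+\lfloor b\rfloor\ge\lceil a\rceil+\lfloor 1-a\rfloor=1$. By Lemma 1 it is a stable matching. The description of the partners follows from (a) and the definitions of $F$ and $L$. □

The proof in the 1993 paper that the stable fractional matchings form a lattice (Theorem 17 there) uses duality only through (a) and (b). With Corollary 4, it too goes through without duality.

**5. Conclusions.** The proof of Theorem 3 consists of the inclusion $F\subseteq L$, the count (8), and the identity $\lceil a\rceil+\lfloor 1-a\rfloor=1$. Its economy lies in the steps of earlier proofs that it omits.

Unlike the proofs of Roth, Rothblum and Vande Vate and of Teo and Sethuraman, it does not need the stability constraints of pairs with positive weight to be tight. So it requires neither a dual program nor a quadratic substitute for one. Unlike the proof by a difference of two matchings, it constructs a single vector and never exchanges the roles of men and women. Unlike the proof of Könemann, Pashkovich and Toth, it uses no induction and no facts about pairs of stable matchings. It also needs no separate case for single people and no check that the rounded vector is stable.

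The longer arguments do yield more in some respects. Duality supplies explicit dual solutions, and Teo and Sethuraman obtain a closed formula for a lottery over stable matchings. Also, Theorem 3 neither asserts nor uses that $P$ is nonempty. As in the 1993 paper, that fact comes from the theorem of Gale and Shapley (1962) that a stable matching always exists.
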